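# A counting function theorem for one hidden layer, uniform in the input dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a perceptron with $n$ inputs and a single hidden layer of $h$ threshold units implements at least $2\sum_{i\le(1-\varepsilon)nh}\binom{N-1}{i}$ dichotomies of *every* $N$-tuple of points in general position, provided $h\ge h_0(\varepsilon)$. The number $h_0$ depends on neither $n$ nor $N$. Kowalczyk obtained this count, with $\varepsilon=0$, for one special connected component of tuples, so the coefficient of $nh$ is best possible. It follows that Cover's capacity, previously located between $nh+1$ and $2(nh+1)$, is $(2-o(1))nh$ as $h\to\infty$, uniformly in $n$. We also show that Kowalczyk's count is not always an exact lower bound: with two hidden units the capacity is at most $(3+o(1))n$.

## 1 Introduction

A single threshold unit implements exactly
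$$C(N,n)=2\sum_{i=0}^{n}\binom{N-1}{i}$$
dichotomies of $N$ points in general position in $\mathbf R^n$ [6]. Once hidden units are present, the count depends on the points [15]. Kowalczyk [13, Theorem 4] proved that with $h$ units in the first hidden layer it equals $C(N,nh)$ on the component of tuples in general position that contains tuples on the moment curve. This bounds Cover's capacity by $2(nh+1)$. He asked whether the same count is a lower bound for all other tuples [13, Section 3.5].

The lower bounds available for all tuples fall short by a factor of two. Baum's construction [3] implements the dichotomies with at most $n\lfloor h/2\rfloor$ points in one class, and Sakurai [20] implements all dichotomies of $nh+1$ points. The resulting capacity estimates, $nh+1$ and $2(nh+1)$, are also those of [14], and we know of no published improvement. Later memorisation theorems for threshold networks [22, 19] concern deeper networks and separated data, and allow logarithmic factors.

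We remove the factor of two for wide networks. The result needs only one hidden layer and bounds the whole counting function, for all $N$. It assumes no relation between width and dimension, so $n$ may be arbitrarily large compared with $h$. The sources of the techniques are indicated where they are used.

## 2 Results

### 2.1 Standing assumptions and notation

Let $F$ be the network with $n$ inputs, one fully connected hidden layer of $h$ threshold units, and a threshold output. Units take values $\pm1$. The *counting function* $C_F(\vec x)$ is the number of dichotomies of $\vec x=(x_1,\dots,x_N)$ that $F$ implements as its weights and biases vary.

We identify a point $x$ with $(x,1)\in\mathbf R^{n+1}$ and write $X=\{x_1,\dots,x_N\}$. *General position*, assumed throughout, means that any $n+1$ or fewer of these vectors are linearly independent. Put $L=N/n$.

A nonzero $w\in\mathbf R^{n+1}$ *realises* the *sign vector* $u=(\operatorname{sgn}w\cdot x)_{x\in X}$. A sign vector has at most $n$ zeros. By perturbing $w$ we can replace them with arbitrary signs, leaving the other entries unchanged. Let $\mathcal T$ be the set of sign vectors without zeros, with Hamming distance $d$. For $N>n$ we have $|\mathcal T|=C(N,n)\ge\binom Nn\ge L^n$.

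A *cell* of $Q\subset X$ is a component of the complement of $\bigcup_{x\in Q}x^\perp$. If $|S|=s\le n$ and $M\ge\max(|Q|,n)$, the number of cells of $Q$ that meet $S^\perp$ is at most
$$C(M,n-s)\le 2e^n(M/n)^{n-s}.\tag{1}$$
For convex $V\subset\mathbf R^{n+1}\setminus\{0\}$ put
$$\mathcal K(V)=\{S\subset X: S^\perp\cap V\neq\emptyset\}.$$
Its members have at most $n$ points. If $V$ realises all $2^{|S|}$ patterns of $\pm1$ on $S$, then $S\in\mathcal K(V)$, because a convex set meeting every open orthant contains the origin.

A family of dichotomies *shatters* $S$ if it induces all patterns on $S$. It *strongly shatters* $S$ if it does so with one fixed pattern outside $S$. The *sandwich theorem* [17, 4] says that the size of a family is at least the number of sets it strongly shatters and at most the number of sets it shatters.

We write $H$ for entropy, $\mathrm{KL}$ for relative entropy, and $\mathrm{kl}(r,s)$ for the relative entropy of two Bernoulli laws. We use the chain rule, Pinsker's inequality and the Gibbs inequality $\mathbf E_Qf\le \mathrm{KL}(Q\|P)+\log\mathbf E_Pe^f$.

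### 2.2 Counting function is large on every component

**Theorem 1** *For every $\varepsilon\in(0,1)$ there is $h_0$ such that, for all $h\ge h_0$, all $n,N\ge1$ and every $N$-tuple $\vec x$ in general position in $\mathbf R^n$,*
$$C_F(\vec x)\ \ge\ C\big(N,\lfloor(1-\varepsilon)nh\rfloor\big).$$

The proof rests on finding units that nearly cancel, although their hyperplanes pass through nearly disjoint sets of points.

**Lemma 2** *For every $\varepsilon\in(0,1)$ there is an integer $L_0$ with the following property. If $N\ge L_0n$, then for some $r\ge1/\varepsilon$ there are at most $r$ sign vectors $u_i$, and nonzero reals $v_i$, such that*

*(i) at least $(1-\varepsilon)rn$ points are zeros of some $u_i$;*

*(ii) $\sum_iv_iu_i$ is nonzero at no more than $\varepsilon rn$ points.*

**Proof of Theorem 1.** Say that a weighted family $(v_i,u_i)$ *controls* $x$ if
$$\Big|\sum_iv_iu_i(x)\Big|<\sum_{i:\,u_i(x)=0}|v_i|.$$
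If at most $h$ sign vectors control all points of $S$, then $F$ strongly shatters $S$. Indeed, to give $x\in S$ the label $y$, replace each zero $u_i(x)$ by $y\operatorname{sgn}v_i$. Always replace the zeros outside $S$ by $+1$.

Any $n$ points can be controlled by adding two copies of a sign vector vanishing on them, with large opposite weights. This is Baum's device [3], and it leaves $\sum v_iu_i$ unchanged.

Let $S\subset X$ have at least $L_0n$ points. Apply Lemma 2 to $S$, and add Baum's pairs for the points in (ii). We obtain at most $(1+4\varepsilon)r$ units that control at least $(1-\varepsilon)rn$ points of $S$, and whose weighted sum vanishes on the rest of $S$. Remove the controlled points and repeat. When fewer than $L_0n$ points remain, finish with at most $L_0$ pairs.

The sum from each round vanishes on all points left for later rounds. So if the weights of successive rounds are scaled down fast enough, the union of the families controls $S$. Hence $F$ strongly shatters every $S$ with
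$$|S|\le \frac{1-\varepsilon}{1+4\varepsilon}\,n(h-2L_0).$$
After renaming $\varepsilon$, this covers all $|S|\le(1-\varepsilon)nh$ when $h\ge h_0(\varepsilon)$.

The implementable dichotomies are closed under negation. Therefore the half of them that label $x_N$ by $+1$ strongly shatters every such $S$ not containing $x_N$. The sandwich theorem completes the proof. $\square$

The rest of Section 2 proves Lemma 2. We use pairs of units that differ on only $O(n)$ points. These points split into clusters of bounded size, and on each cluster a telescoping identity gives cancellation. A covering lemma then assembles these separate identities from whole units.

### 2.3 Most linear dichotomies have few neighbours

Consider $N\ge d$ vectors in general position in $\mathbf R^{d+1}$. Call a subset $S$ of them a *face* of a cell $R$ if some point in the closure of $R$ has zero set exactly $S$. Let $f_a(R)$ count the faces with $a$ elements. The next proof adapts the induction of [7, 2] to the exponent $3/2$ and keeps track of the dimension.

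**Lemma 3** *With $c_1=23^{10}$ and $0\le a\le d\le N$,*
$$\sum_Rf_a(R)^{3/2}\le2\cdot10^dc_1^a\binom Nd .$$

**Proof.** Let $\Phi(N,d,a)$ be the maximum of the left side. We induct on $d$, then $a$, then $N$. If $d=0$ there are at most two cells. If $N=d$ the sum is at most $2^{5d/2}$. So let $N>d\ge1$.

Suppose $a\le0.6d$. Delete a vector $x$, restore it, and count only faces not containing $x$. An unsplit cell gains no such faces. If a cell with $f$ faces splits, its parts have $f',f''\le f$ faces. Moreover $f'+f''\le f+g$, where $g$ counts the $a$-element faces of the section of the cell by $x^\perp$. By convexity, $f'^{3/2}+f''^{3/2}\le f^{3/2}+g^{3/2}$. Averaging over $x$ and using Jensen's inequality gives
$$(1-a/N)^{3/2}\,\Phi(N,d,a)\le\Phi(N-1,d,a)+\Phi(N-1,d-1,a).$$
By induction the right side is at most $1-0.9d/N$ times the claimed bound. The factor on the left is at least $1-0.9d/N$.

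Suppose $a>0.6d$. Each cell is a cone over a simple $d$-polytope. For a generic linear function, each vertex is the top or bottom of a face of codimension at most $d/2$, since at least half of its edges go the same way [21]. Hence $f_a\le2^df_d\le2^{d+1}\sum_{b\le d/2}f_b$. Minkowski's inequality gives $\Phi(N,d,a)\le23^d\max_{b\le d/2}\Phi(N,d,b)$, and $23^dc_1^{d/2}\le c_1^a$. $\square$

For $T\in\mathcal T$ put $Z(T)=\sum_{T'\in\mathcal T}8^{-d(T,T')}$.

**Lemma 4** *For $N>n$, the mean of $Z^{1/2}$ over $\mathcal T$ is at most $c_2^n$, where $c_2$ is an absolute constant.*

**Proof.** We sample as in [5]. For each $T$ choose $w_T$ on an extreme ray of its closed cell, with zero set $S_T$ of size $n$. Each $n$-set is chosen at most $2^{n+1}$ times. Let $Q$ be a uniformly random subset of $X$. For an $n$-set $S$, let $g_Q(S)$ count the $n$-sets that are faces of some cell of $Q$ having $S$ as a face. Then
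$$\sum_Sg_Q(S)^{1/2}\le\sum_{R\text{ cell of }Q}f_n(R)^{3/2}.$$

Let $\mathcal B_r$ be the ball of radius $r$ about $T$ in $\mathcal T$, and let $T'\in \mathcal B_r$. With probability at least $2^{-2n-r}$, the set $Q$ contains $S_T\cup S_{T'}$ and no other point where $T$ and $T'$ differ. In that case both sets are faces of any cell of $Q$ whose closure contains $w_T+w_{T'}$.

If $Y$ counts the $T'\in\mathcal B_r$ for which this happens, then $Y\le2^{n+1}g_Q(S_T)$ and
$$\mathbf EY^{1/2}\ge \mathbf EY/|\mathcal B_r|^{1/2}\ge2^{-2n-r}|\mathcal B_r|^{1/2}.$$
Since $Z(T)\le2\max_r4^{-r}|\mathcal B_r|$, we get $Z(T)^{1/2}\le 2^{4n}\,\mathbf Eg_Q(S_T)^{1/2}$. Sum over $T$ and apply Lemma 3. $\square$

By Markov's inequality there is an absolute constant $c$ such that nine tenths of all $T$ satisfy $Z(T)\le c^n$. Call these $T$ *ordinary*.

### 2.4 Small regions of the weight space

The next lemma plays the role of a cutting (cf. [9]), with constants independent of the dimension. Fix $\varepsilon\in(0,1)$, and let $\kappa(U)$ count the members of $\mathcal K(U)$ of size at most $(1-\varepsilon)n$.

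**Lemma 5** *Given $B\ge1$ there are $m,K,L_1$, depending only on $\varepsilon$ and $B$, such that for $L\ge L_1$ there is a random quadruple $(R,D,U,\mathcal F)$ with the following properties.*

*(i) $R$ is an open convex set not containing $0$. The set $D\subset X$ is a union of at most $m$ members of $\mathcal K(R)$, and $U\subset R$ is a cell of $X\setminus D$.*

*(ii) $\mathbf P(S\in\mathcal K(R))\le K^nL^{-|S|}$ for every $S\subset X$.*

*(iii) $\mathcal F$ is a set of ordinary members of $\mathcal T$ realised in $U$, and $|\mathcal F|\ge B^n\kappa(U)$.*

**Proof.** Implied constants here depend only on $\varepsilon$ and $B$. Choose $\beta>0$ with $20e^2B(2\beta)^{\varepsilon/2}\le1$. Put $q=\lfloor\beta N\rfloor$, which is at least $n$ for large $L$. Let $T$ be uniform on $\mathcal T$. Let $\mathcal O_j$ consist of $j$ independent uniform points of $X$ with their labels under $T$.

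*Choosing a sample.* Consider the shortest $w$ satisfying $T(x)\,w\cdot x\ge1$ on $\mathcal O_q$. Among $q+1$ such constraints, some $n+1$ or fewer determine the shortest solution. By symmetry, $w$ therefore errs on a fresh point with probability at most $(n+1)/(q+1)$.

As in [10], take a copy $T'$ of $T$ that is conditionally independent given $\mathcal O_q$. Comparing both with $w$ gives $\mathbf E\,d(T,T')=O(n)$. By the Gibbs inequality and Lemma 4,
$$H(T\mid\mathcal O_q)\le H(T\mid T')\le\mathbf E\log\big(Z(T')\,8^{d(T,T')}\big)=O(n).$$
Also $H(T\mid\mathcal O_j)-H(T\mid\mathcal O_{j+1})=N^{-1}\sum_xH(T(x)\mid\mathcal O_j)$. Summing over $q\le j<2q$, we find a fixed nonempty $Q$ with $|Q|\le2q$ and $\sum_xH(T(x)\mid R)=O(n)$. Here $R$ is the cell of $Q$ in which $T$ is realised.

*Retaining most $T$.* For a particular cell $R$, let $\Sigma(R)$ be the sum over $x$ of the entropies of $T(x)$ conditioned on that cell. For a suitable constant $K_1$, we have $\Sigma(R)\le K_1n$ with probability at least $0.9$. Such a cell realises at most $e^{K_1n}$ members of $\mathcal T$.

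Call $x$ *light* in this cell if its less likely sign has conditional probability at most $\theta$, and *heavy* otherwise. The expected number of light points at which $T$ takes the less likely sign is at most $K_1n/\log(1/\theta)$. Fix $\theta$ so that this is at most $\varepsilon n/40$. There are then $O(n)$ heavy points.

Retain $T$ if it is ordinary, $\Sigma(R)\le K_1n$, and it takes the less likely sign at no more than $\varepsilon n/4$ light points. At least $0.7|\mathcal T|$ members are retained.

*Forming the regions.* In each cell $R$ with retained members, let $D$ be the union of a maximal family of disjoint members of $\mathcal K(R)$, each consisting of $\lceil\varepsilon n/4\rceil$ heavy points. This family has at most $m=O(1)$ members. Group the retained $T$ of $R$ by their cell $U$ of $X\setminus D$, and let $\mathcal F$ be the group belonging to $U$. Points of $Q$ are light, so $U\subset R$.

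A set $S'\subset X\setminus D$ shattered by the retained members of $R$ belongs to $\mathcal K(R)$. It has at most $\varepsilon n/4$ heavy points, by maximality, and at most $\varepsilon n/4$ light points. Now fix $S\subset D$ and apply the sandwich theorem to the patterns on $X\setminus D$ of the regions $U$ meeting $S^\perp$. The number of these regions is at most the number of $S'\subset X\setminus D$ with $|S'|\le\varepsilon n/2$ and $S\cup S'\in\mathcal K(R)$. Summing over $S$ and $R$ and using (1),
$$\sum_U\kappa(U)\le\sum_{s\le(1-\varepsilon/2)n}\frac{N^s}{s!}\,2e^n\Big(\frac{2q}n\Big)^{n-s}\le2e^{2n}(2\beta)^{\varepsilon n/2}L^n\le\frac{|\mathcal T|}{10B^{n}}.$$

Discard the regions violating (iii). At least half of $\mathcal T$ remains. Choose a remaining region with probability proportional to $|\mathcal F|$. Each $R$ then has probability at most $2e^{K_1n}L^{-n}$, and (1) with $M=N$ gives (ii). $\square$

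### 2.5 Clusters and tracks

Fix an even integer $k\ge1/\varepsilon$ and an integer $J\ge4k/\varepsilon$. Apply Lemma 5 with
$$B=c\cdot8^{4J/\varepsilon+4}.$$
From now on we consider an arbitrary sequence of sets $X$ with $L\to\infty$, along which $n$ may vary in any way. The symbols $O$ and $o$ refer to this sequence. They are uniform over points, sets and outcomes, and all assertions concern sufficiently late terms.

**Lemma 6** *After passing to a subsequence and conditioning on an event of probability at least $1/2$, we can choose disjoint subsets of $D$, called clusters, each of at most $m$ points, such that:*

*(i) at most $\varepsilon n$ points of $D$ lie in no cluster;*

*(ii) only $O(N)$ sets occur as clusters, a given point lies in a cluster with probability $O(1/L)$, and two given distinct sets are both clusters with probability $o(1/L)$;*

*(iii) every member of $\mathcal K(R)$ contains only $o(n)$ pairs of points from a common cluster.*

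The conditioning affects Lemma 5 only through the value of $K$.

**Proof.** Fix a set $Y\subset X$ and a graph on $X$ of maximum degree $\Delta$. By Lemma 5(ii), some member of $\mathcal K(R)$ contains $s$ points of $Y$ with probability at most $(eK)^n(|Y|/N)^s$. Some member spans $s$ disjoint edges with probability at most $(eK)^n(\Delta/L)^s$. Taking $s=\lceil\gamma n\rceil$ for arbitrary $\gamma>0$ gives two facts.

(a) $\mathbf E|D\cap Y|/n\to0$ as $|Y|/N\to0$.

(b) In a fixed graph of bounded degree, the largest number of edges spanned by a member of $\mathcal K(R)$ has mean $o(n)$.

Delete from consideration the points with $\mathbf P(x\in D)>\Lambda/L$. There are at most $mN/\Lambda$ of them. By (a), for a large constant $\Lambda$ this removes at most $\varepsilon n/10$ points of $D$ on average. On the remaining points, let $\Gamma_\delta$ join $x$ and $z$ when $\mathbf P(x,z\in D)\ge\delta/L$.

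*Bounding the degrees.* Fix $\delta$ and put $\Delta=\lceil2m\Lambda/\delta\rceil$. Take a maximal family of disjoint $\Delta$-sets, each contained in the neighbourhood of some point. If $Y$ is such a set, in the neighbourhood of $x$, then
$$\Delta\delta/L\le\mathbf E\big[1_{x\in D}|D\cap Y|\big]\le m\Lambda/L+\Delta\,\mathbf P(|D\cap Y|>m).$$
So with probability at least $\delta/(2L)$, two points of $Y$ lie in the same one of the $m$ sets forming $D$. Apply (b) to the disjoint cliques on these sets $Y$. It shows that there are $o(N)$ of them. Deleting their points leaves all degrees below $\Delta$.

Do this for $\delta=1,1/2,\dots,1/i$, with $i\to\infty$ slowly. Only $o(N)$ points are deleted, and each fixed $\Gamma_{1/j}$ now has bounded degree. Let $D'$ be what remains of $D$.

*Choosing the clusters.* A connected set of $m+1$ points of $D'$ contains two from the same one of the $m$ sets. Apply (b) to the graph joining points at $\Gamma_\delta$-distance at most $m$. It follows that on average only $o(n)$ points lie in components of $\Gamma_\delta[D']$ with more than $m$ points.

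Pass to a subsequence along which, for each $\delta=1/j$, the mean number of components of $\Gamma_\delta[D']$ divided by $n$ tends to a limit $\chi_\delta$. These limits decrease to some $\chi$ as $\delta\to0$. Fix $\delta$ with $\chi_\delta-\chi<\varepsilon/(20m)$. Let $\delta'\to0$ so slowly that $\Gamma_{\delta'}[D']$ has $(\chi+o(1))n$ components on average.

The clusters are the components of $\Gamma_\delta[D']$ that have at most $m$ points and are also components of $\Gamma_{\delta'}[D']$. The number of components that merge is at most twice the drop in the number of components. So, in total, at most $\varepsilon n/5+o(n)$ points of $D$ are left out on average.

Markov's inequality and (b) now give (i) and (iii) on an event of probability at least $1/2$. A graph of bounded degree has $O(N)$ connected sets of size at most $m$. Two sets that occur together as clusters are joined by no edge of $\Gamma_{\delta'}$. Together with the bound $\Lambda/L$, this gives (ii). $\square$

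The next lemma is a convex analogue of a combinatorial lemma of Kerr and Li [12].

**Lemma 7** *Each $U$ contains an open convex set $V$ realising at least $8^{-n}|\mathcal F|$ members of $\mathcal F$, with the following property. Apart from exceptional clusters having at most $n$ points in total, no $w\in V$ is orthogonal to two points of one cluster.*

**Proof.** Take an absolutely continuous probability measure on $U$ giving mass $1/|\mathcal F|$ to the cell of each member of $\mathcal F$. There are $g\le m^2n$ pairs of points from a common cluster. Each pair $\{x,z\}$ defines a projection $w\mapsto(w\cdot x,w\cdot z)$ onto the plane.

For convex $V\subset U$, let $\mathcal S(V)$ consist of the sets of pairs whose projections all vanish at one point of $V$. By Lemma 6(iii), $|\mathcal S(U)|=e^{o(n)}$. Fix a large integer $t$ and start with $V=U$.

Suppose that, for some pair, every half-plane bounded by a line through $0$ receives more than $2/t$ of the mass of $V$. Cut the plane into $t$ open sectors of equal mass, with preimages $V_1,\dots,V_t$ in $V$. The sectors have angles less than $\pi$, and every such closed half-plane contains one of them. Hence any choice of one point from each sector has $0$ in its convex hull.

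Consequently, a set belonging to all the $\mathcal S(V_i)$ can be enlarged by our pair. The enlarged set belongs to $\mathcal S(V)$ and to no $\mathcal S(V_i)$. Therefore
$$\sum_i|\mathcal S(V_i)|\le(t-1)\Big|\bigcup_i\mathcal S(V_i)\Big|+\Big|\bigcap_i\mathcal S(V_i)\Big|\le(t-1)|\mathcal S(V)|.$$
Replace $V$ by a $V_i$ with $|\mathcal S(V_i)|\le(1-1/t)|\mathcal S(V)|$, and repeat. The process stops after $o(n)$ steps, with mass at least $2^{-n}$.

Now each pair has a closed half-plane receiving at most $2/t$ of the mass of $V$. At least half of that mass projects into no more than $4g/t$ of these half-planes. Choose $t=t(m)$ so that $4gm/t\le n$ and there are at most $2^n$ possible lists of this length. Take the list of largest mass and declare the clusters of its pairs exceptional. Remove from $V$ the preimages of the half-planes not on the list. What remains is open and convex, and has mass at least $8^{-n}$. $\square$

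A *track* $P$ on a cluster $C$ is a sequence $y_0,\dots,y_J\in\{\pm1\}^C$ in which consecutive terms differ in at most one point and each point changes at most once. Its *steps* are $e_i=(y_{i-1}+y_i)/2$. Indices $k\le i\le J-k+1$ are *central*, and $|P|$ is the number of changes at central indices.

We also allow a *dummy track* for each $e\in\{0,\pm1\}^C$. All its steps equal $e$, all its $y_i$ equal $e$ with zeros replaced by $+1$, and $|P|=0$. Since $k$ is even, both kinds satisfy
$$2\sum_{i=1}^k(-1)^ie_{j+i}=y_{j+k}-y_j\qquad(0\le j\le J-k).\tag{2}$$

**Lemma 8** *For each $U$ there are a distribution $\nu$ on the sign vectors realised in $U$, and a random track $P_C$ on each cluster, such that:*

*(i) a uniformly chosen step of $P_C$ has the law of $u|_C$ for $u\sim\nu$;*

*(ii) $\sum_C\mathbf E|P_C|\ge(1-\varepsilon)^2Jn$.*

**Proof.** Maximise $\sum_P\omega_P|P|$ over distributions $\nu$ and weights $\omega_P\ge0$ on non-dummy tracks, subject to
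$$\sum_{P\text{ on }C}\omega_P\,\#\{i:e_i=e\}\le\nu(u|_C=e)\quad\text{for all }C,e.$$
Given a solution, choose $P$ with probability $J\omega_P$ and fill the slack with dummy tracks. This gives (i), so it suffices to show that the maximum is at least $(1-\varepsilon)^2n$.

Suppose it is smaller. Linear programming duality gives prices $\pi_C(e)\ge0$ with
$$\sum_{i=1}^J\pi_C(e_i)\ge|P|,\qquad\sum_C\pi_C(u|_C)<(1-\varepsilon)^2n,\tag{3}$$
for every non-dummy track and every $u$ realised in $U$.

Take $V$ from Lemma 7. Let $x$ belong to a non-exceptional cluster $C$, with $V\cap x^\perp$ nonempty. The sign pattern on $C$ is constant on the convex set $V\cap x^\perp$. Call $x$ *expensive* if this pattern has price at least $1-\varepsilon$.

A set of expensive points belonging to $\mathcal K(V)$ meets each cluster at most once. By (3) it has at most $(1-\varepsilon)n$ points. By the sandwich theorem, the hyperplanes of the expensive points therefore cut $V$ into at most $\kappa(U)$ convex pieces.

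Let $T,T'\in\mathcal T$ be realised in the same piece, and move along a segment joining their weight vectors. Suppose $j$ points of a non-exceptional cluster $C$ change sign. They do so one at a time, each at a pattern of price below $1-\varepsilon$. There are at least $(1-\varepsilon/2)J$ central indices. If $j\ge J$, the first $J$ changes would thus form a track violating (3).

So $j<J$. Pad the changes with copies of $T|_C$ before and $T'|_C$ after, making as many changes central as possible. Then (3) gives
$$(1-\varepsilon/2)j\le(1-\varepsilon)j+J\big(\pi_C(T|_C)+\pi_C(T'|_C)\big).$$
Sum over $C$ and add the exceptional and unclustered points. This yields $d(T,T')\le(4J/\varepsilon+2)n$.

Members of $\mathcal F$ are ordinary, so each piece realises at most $c^n8^{(4J/\varepsilon+2)n}$ of them. Hence $|\mathcal F|\le(B/8)^n\kappa(U)$, contrary to Lemma 5(iii). $\square$

### 2.6 A covering lemma for large sets

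For bounded $n$, the next lemma is of the same type as Pippenger's matching theorem (see [18]). Here the sets may be arbitrarily large compared with $L$. We identify multisets with their vectors of multiplicities.

**Lemma 9** *Let $\Xi$ be a random subset of a set $\Omega$, with*
$$|\Omega|=O(N),\quad|\Xi|=O(n),\quad p_a:=\mathbf P(a\in\Xi)=O(1/L),\quad\mathbf P(a,b\in\Xi)=o(1/L)\ \ (a\ne b).$$
*Suppose that, for a constant $m$ and all $g\in[0,\infty)^\Omega$,*
$$\log\mathbf E\exp\Big(\frac1m\sum_{a\in\Xi}g_a\Big)\le O(n)+\frac1L\sum_{a\in\Omega}e^{g_a}.\tag{4}$$
*Fix $\lambda>0$. Let $W$ be the sum of a Poisson process of multisets of bounded size, with $\mathbf EW_a=\lambda Lp_a$. Then the expected $\ell_1$-distance from $W$ to the nearest sum of at most $\lambda L$ possible values of $\Xi$ is $o(N)$.*

Step 1 below is a form of the spread lemma [1]. Step 2 uses hypercontractivity in the manner of [11]. The averaging in Step 3 is a Poisson counterpart of the martingale method of [8].

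We need the following form of hypercontractivity [16, Chapter 10]. For each $\eta\in(0,1)$ there is $p\in(1,2)$ such that, on any product of Bernoulli$(\eta)$ spaces, the coefficients in the orthonormal product basis satisfy
$$\sum_S2^{-|S|}\hat f(S)^2\le\|f\|_p^2.\tag{5}$$

**Proof.** Fix a small $\gamma>0$, and then $\eta>0$ sufficiently small in terms of $\gamma$. The $O$-constants below depend on neither. Order $\Omega$.

*Step 1: placing $\Xi$ almost inside an independent random set.* Build $A\subset\Omega$ one element at a time. Put $r_a=\mathbf P(a\in\Xi\mid A_{<a})$.

- If $r_a\le\eta$, include $a$ whenever $a\in\Xi$, and otherwise with probability $(\eta-r_a)/(1-r_a)$.
- If $r_a>\eta$, say that $a$ *fails*, and include it with probability $\eta$ regardless of $\Xi$.

The coordinates of $A$ are independent Bernoulli$(\eta)$ variables. Element $a$ adds at most
$$\mathbf E\big[r_a\log(1/\eta)-(1-r_a)\log(1-r_a)\big]\le p_a\log(e/\eta)$$
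to the mutual information of $\Xi$ and $A$. Put $q_a=\mathbf P(a\in\Xi\mid A)$. Apply the Gibbs inequality to the law of $\Xi$ given $A$, using (4) with $g_a=\log_+(Lq_a)$. Averaging gives
$$\sum_a\mathbf E\,q_a\log_+(Lq_a)=O(n\log(1/\eta)).\tag{6}$$
The set of failed elements is determined by $A$ and has mean size $O(n/\eta)$. Separating the cases $q_a\le L^{-1/2}$ and $q_a>L^{-1/2}$, we get from (6)
$$\mathbf E|\Xi\setminus A|\le\mathbf E\sum_{a\text{ fails}}q_a=o(n).\tag{7}$$

*Step 2: adding noise.* Put $\zeta=\eta^{1/4}$. Form $A^+$ by adding each element to $A$ independently with probability $\zeta$. Its density is $\sigma=\zeta+(1-\zeta)\eta$. Put $q_a^+=\mathbf P(a\in\Xi\mid A^+)$ and $\bar q_a=p_aA_a^+/\sigma$. We claim that
$$\sum_a\mathbf E|q_a^+-\bar q_a|=O(\gamma n).\tag{8}$$
The $a$-th term is $2p_a$ times the total variation distance between the laws of $A^+$ given $a\in\Xi$ and given $a\in A^+$.

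Let $P$ be the law of $A$, and $P_a$ its law given $a\in\Xi$. We have
$$p_a\mathrm{KL}(P_a\|P)=\mathbf E\,q_a\log(q_a/p_a)\le\mathbf E\,q_a\log_+(Lq_a)+1/L.$$
By (6), apart from elements with $\sum p_a=O(\gamma n)$, every $a$ satisfies
$$p_a\ge\gamma/L,\qquad\mathrm{KL}(P_a\|P)\le\ell:=\gamma^{-1}\log(1/\eta).$$
Fix such an $a$ and condition on $a\in\Xi$. By (7), it suffices to show that the law of $A^+\setminus\{a\}$ is within $O(\gamma)$ of the product law in total variation.

Put $s_b=P_a(b\in A\mid A_{<b})$ and $G=\{b:s_b>\zeta^2\}$. By the chain rule, $\sum_b\mathbf E\,\mathrm{kl}(s_b,\eta)\le\ell$. So $\mathbf E|G|$ is bounded in terms of $\gamma$ and $\eta$. Also $s_b\le\eta+\mathbf P(b\in\Xi\mid a\in\Xi,A_{<b})$. The hypothesis on pairs therefore gives
$$P_a(b\in G)=o(1)\quad\text{for }b\ne a.\tag{9}$$

First suppose that the coordinates in $G$ are resampled as Bernoulli$(\eta)$ variables before the noise is added. For $s\le\zeta^2$,
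$$\mathrm{kl}(\zeta+(1-\zeta)s,\sigma)\le(s-\eta)^2/\zeta\le2\zeta\,\mathrm{kl}(s,\eta).$$
By the chain rule and convexity, the resulting law has relative entropy at most $2\zeta\ell\le\gamma^2$ from the product law. By Pinsker's inequality it is within $\gamma$ of that law. It remains to show that resampling $G\setminus\{a\}$ has little effect once the noise is added.

Let $\phi=dP_a/dP$. Choose $M=M(\gamma,\eta)\ge1$ so that the event $\{\phi\le M,\ |G|\le M\}$ has $P_a$-probability at least $1-\gamma$. Let $\phi_I$ be $\phi$ times the indicators of this event and of $I\subset G\setminus\{a\}$. Let $\mathbf E_b$ average over coordinate $b$ under $P$. By inclusion–exclusion, resampling changes the truncated density $\phi_\emptyset$ by
$$\sum_{I\ne\emptyset}(-1)^{|I|}\prod_{b\in I}(1-\mathbf E_b)\,\phi_I .$$
Adding noise sends the basis function indexed by $S$ to $\rho^{|S|}$ times the corresponding basis function for density $\sigma$, where $\rho\le\sqrt{\eta/\sigma}\le1/2$. By Cauchy–Schwarz and (5), the squared $L^2$-norm of the change after noise is at most
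$$\sum_S4^{-|S|}\Big(\sum_{\emptyset\ne I\subset S}|\hat\phi_I(S)|\Big)^2\le\sum_{I\ne\emptyset}\|\phi_I\|_p^2\le M^2\sum_{I\ne\emptyset}(\mathbf E_P\phi_I)^{2/p}.$$
This is $o(1)$, because $\sum_I\mathbf E_P\phi_I\le2^M$, each $\mathbf E_P\phi_I$ with $I\neq\emptyset$ is $o(1)$ by (9), and $2/p>1$. This proves (8).

*Step 3: the case of independent Poisson coordinates.* Given $A^+$, draw $s=\lceil\gamma\sigma L\rceil$ conditionally independent copies of $\Xi$. Let $Y$ be their sum, and put $Y'_a=A_a^+\min(Y_a,1)$. Then
$$\mathbf E[Y_a-Y_a'\mid A^+]\le s|q_a^+-\bar q_a|+(s\bar q_a)^2.$$
Since $s\bar q_a=O(\gamma)$, (8) gives $\mathbf E\|Y-Y'\|_1=O(\gamma sn)$.

As $Y'\subset A^+$, we have $\mathbf P(Y'=S)\le\sigma^{|S|}$ for every $S$. So the relative entropy of $Y'$ from the Bernoulli$(\sigma)$ product law is at most $-|\Omega|\log(1-\sigma)=O(\sigma N)$. Put $z_a=\mathbf P(a\in Y'\mid Y'_{<a})$. The chain rule and $\mathrm{kl}(z,\sigma)\ge z\log(z/e\sigma)$ give
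$$\sum_a\mathbf E\,z_a1_{z_a>\sqrt\sigma}=O\big(\sigma N/\log(1/\sigma)\big)=O(\gamma sn),\tag{10}$$
provided $\eta$ is small enough.

Take $t=\lfloor\lambda L/s\rfloor$ independent copies of $(Y,Y')$. The sum of the copies of $Y$ is a sum of at most $\lambda L$ values of $\Xi$. Its expected distance from the sum of the copies of $Y'$ is $O(\gamma N)$.

Let $\bar z_a$ be the sum of $z_a1_{z_a\le\sqrt\sigma}$ over the copies. The estimates above give $\sum_a|\mathbf E\bar z_a-\lambda Lp_a|=O(\gamma N)$. Independence gives $\operatorname{Var}\bar z_a\le\sqrt\sigma\,\mathbf E\bar z_a=O(\sqrt\sigma)$.

Now reveal the copies of $Y'$ together, one coordinate at a time. Bernoulli$(z)$ and Poisson$(z)$ variables can be coupled with mean absolute difference at most $z^2$. So, given the past, the sum in coordinate $a$ can be coupled to a Poisson$(\lambda Lp_a)$ variable with mean absolute difference at most
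$$\sum_{\text{copies}}z_a1_{z_a>\sqrt\sigma}+\sqrt\sigma\,\bar z_a+|\bar z_a-\lambda Lp_a|.$$
These Poisson variables are independent, since their conditional laws are fixed. By (10), the total expected error is $O((\gamma+\sigma^{1/4})N)$. As $\gamma$ and $\eta$ can be arbitrarily small, the lemma holds when the $W_a$ are independent Poisson variables.

*Step 4: the general case.* Give each element of each multiset in the process one of $j$ colours, independently and uniformly. Fix a colour. The elements that are the only ones of that colour in their multiset have independent Poisson counts. Their means are at most $\lambda Lp_a/j$, with total deficit $O(N/j^2)$. The other elements of that colour have expected number $O(N/j^2)$.

Apply Step 3 with $\lambda/j$ to each colour and add the results. The expected distance is $O(N/j)+o(N)$, and $j$ is arbitrary. $\square$

### 2.7 Cancellation of hidden units

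**Proof of Lemma 2.** We prove the assertion with $O(\varepsilon)$ in place of $\varepsilon$ in (i), where this implied constant is absolute. If no $L_0$ existed, there would be a sequence of counterexamples with $L\to\infty$. So it suffices to construct the units along the subsequence of Lemma 6.

*A random pair of units.* Choose $U$, and then $u,u'$ independently from $\nu$. With probability $k/(k+8)$ put $v=2$. Otherwise put $v=1$ and, separately for each cluster and each of $u,u'$, replace all zeros in that cluster by one fair random sign. The results are still sign vectors, and they agree outside $D$.

Let $\Xi$ consist of the *atoms* $(C,v,u|_C,u'|_C)$, one for each cluster. The *value* of an atom $(C,v,e,e')$ is $v(e-e')$, extended by zero outside $C$. Its *reverse* is $(C,v,e',e)$. The values of the atoms of $\Xi$ sum to $v(u-u')$, except on at most $\varepsilon n$ points.

Lemma 6 gives all hypotheses of Lemma 9 on $\Xi$ except (4). To check (4), assign each atom to a point of its cluster. Let $g(x)$ be the largest $g_a$ assigned to $x$, or $0$ if there is none. By Lemma 5(i) and (ii),
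$$\mathbf E\exp\Big(\frac1m\sum_{a\in\Xi}g_a\Big)\le\mathbf E\max_{S\in\mathcal K(R)}\prod_{x\in S}e^{g(x)}\le K^n\prod_{x\in X}\big(1+e^{g(x)}/L\big),$$
which implies (4).

*Multisets of value zero.* Given $U$ and a cluster $C$, take two independent copies of $P_C$, the second written with primes. Take independent uniform $j,j'\in\{0,\dots,J-k\}$. Form a *bundle* of $k+2$ atoms:

- $(C,2,e_{j+i},e'_{j'+i})$ for $1\le i\le k$, reversed when $i$ is odd;
- $(C,1,y_j,y'_{j'})$;
- the reverse of $(C,1,y_{j+k},y'_{j'+k})$.

By (2), their values sum to zero.

Put $k^*=(k+8)J^2/(J-k)^2=k(1+O(\varepsilon))$. Take a Poisson process of bundles whose intensity is $\lambda L/k^*$ times the law above, summed over $C$ and averaged over $U$. The constant $\lambda>0$ will be chosen below.

By Lemma 8(i), the law of each $e_{j+i}$ is at most $J/(J-k)$ times that of $u|_C$ for $u\sim\nu$. Each of $y_j,y_{j+k}$ arises from such a step by replacing its zeros with a common sign, which costs a further factor of at most $2$. Hence the expected multiplicity of every atom $a$ in the process is at most $\lambda Lp_a$.

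Both this multiplicity and $p_a$ are unchanged by reversal. We can therefore reach equality by adding a Poisson process of pairs, each consisting of an atom and its reverse. The resulting sum $W$ has total value zero and satisfies the hypotheses of Lemma 9.

*Counting zeros.* Say that a bundle *covers* $x$ if one of its two tracks changes at $x$ at a central index used by the bundle. Then one of its atoms has a zero at $x$. Each central index is used with probability $\vartheta=k/(J-k+1)$, and $k/J\le\vartheta\le\varepsilon$.

The number of bundles covering $x$ is Poisson, with mean $\mu_x$ say. Independence of the two tracks and Lemma 8(ii) give
$$\sum_x\mu_x\ge\frac{\lambda L}{k^*}\,\vartheta(2-\vartheta)(1-\varepsilon)^2Jn\ge(2-O(\varepsilon))\lambda N .$$
By Lemma 6(ii), $\mu_x=O(\lambda)$. Fix $\lambda$ so that every $\mu_x\le\varepsilon$. The expected number of distinct covered points is then at least $(2-O(\varepsilon))\lambda N$.

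This number never exceeds $N$. By Lemma 9, there is therefore an outcome with $(2-O(\varepsilon))\lambda N$ covered points in which $W$ is within $o(N)$ of a sum of at most $\lambda L$ values of $\Xi$. Take pairs $u,u'$ producing these values, with weights $v,-v$. They number at most $r=2\lambda L$ units.

Each atom involves at most $m$ points. So the zeros of these units include $(1-O(\varepsilon))rn$ distinct points. Their weighted sum is nonzero at no more than $\varepsilon\lambda N+o(N)\le\varepsilon rn$ points. Finally $r\to\infty$, so $r\ge1/\varepsilon$ eventually. $\square$

## 3 Discussion

### 3.1 The value of Cover's capacity

Draw the points independently from a continuous density on $\mathbf R^n$. As in [13], $Cap(F)$ is the largest $N$ for which $C_F(\vec x)\ge2^{N-1}$ almost surely. The inequality $C(N,d)\ge2^{N-1}$ holds exactly when $N\le2(d+1)$. Combining Theorem 1 with the upper bound of [13, Theorem 7] gives:

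**Corollary 10** *For $h\ge h_0(\varepsilon)$ and every $n$,*
$$2(1-\varepsilon)nh\le Cap(F)\le2(nh+1).$$

Thus a wide hidden layer stores asymptotically two patterns per input weight, in every dimension. Moreover, if $N\le(2-3\varepsilon)nh$, Theorem 1 and Hoeffding's inequality show that on every tuple in general position the fraction of dichotomies not implemented is at most $e^{-\varepsilon^2nh/4}$. These statements extend to every deeper network whose later layers can compute an arbitrary threshold function of the first layer.

### 3.2 The case of two hidden units

The exact inequality $C_F(\vec x)\ge C(N,nh)$ suggested in [13] does not hold for all networks with one hidden layer. For $h=2$ it would give capacity $4n+2$.

**Theorem 11** *If $h=2$, then $Cap(F)\le(3+o(1))n$ as $n\to\infty$.*

**Proof.** A threshold function of two bits is a constant, a literal, or a conjunction or disjunction of two literals. So in every implementable dichotomy, one class is the intersection of $X$ with a convex set.

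Fix $\delta>0$, let $N\ge(3+2\delta)n$, and put $M=\lceil(3+\delta)n\rceil$. Take the points $(-1)^j(1,j,\dots,j^{n-1})\in\mathbf R^n$ for $1\le j\le M$. The linear dependence among any $n+1$ of the vectors $(1,j,\dots,j^{n-1})$ has nonzero coefficients of alternating sign. Hence any $n+1$ of our points whose indices alternate in parity contain $0$ in the interior of their convex hull. Put the other $N-M$ points near $0$, interior to all these simplices.

In either class of a random dichotomy, successive indices differ by an odd number with probability $2/3$. By the law of large numbers, with probability tending to $1$ each class has $(1/3+o(1))M>n$ changes of parity. Both classes also contain points near $0$ with probability tending to $1$. Then each class has a point of the other in its convex hull, and the dichotomy is not implementable.

So $C_F=o(2^N)$ on an open set of tuples. An affine copy of this set lies where the density is positive, and therefore has positive probability. $\square$

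### 3.3 Some open problems

The proof gives no explicit value of $h_0(\varepsilon)$ and no efficient way of finding the weights. It would be interesting to know whether $(1-\varepsilon)nh$ in Theorem 1 can be replaced by $n(h-O(1))$.

Theorem 11 uses a convexity property special to two hidden units. We do not know whether the exact lower bound $C(N,nh)$ holds for all $h\ge3$.
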